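# Dimension-Free Optimal Model Averaging for Generalized Linear and Mixed-Effects Models With Bounded Linear Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the averaging of $S$ generalized linear or mixed-effects models, each fitted by maximum likelihood with an arbitrary fixed convex penalty. The link is canonical, the dispersion is known, and the true and fitted linear predictors lie in a fixed compact interval. For normal, Poisson, negative binomial, gamma, and inverse Gaussian responses, we construct weights that are asymptotically optimal in Kullback–Leibler (KL) loss whenever the smallest averaging risk is of larger order than $S\log(2S)$. For fixed $S$, this risk may diverge arbitrarily slowly. Nothing is assumed about the number of covariates, the conditioning of the design, or the cluster sizes. When $S^3=o(n)$, the growth condition is necessary in the worst case, up to the logarithm. For binary and binomial responses, optimality holds under an additional Lyapunov condition, which cannot be omitted.

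**KEYWORDS** Asymptotic optimality; Convex concentration; Data thinning; Kullback–Leibler loss; Oracle inequality; Penalized likelihood

## 1. Introduction

Model averaging aims at a better balance between bias and variance than any single model provides. A weight choice is asymptotically optimal if its loss, divided by the smallest loss among all weighted averages, tends to one (Hansen 2007). For least squares and other affine estimators, the theory covers situations in which this smallest loss grows slowly; see Bellec (2018), Zhang (2021), and Peng (2025, 2026).

Zhang, Yu, Zou, and Liang (2016; hereafter ZYZL) developed optimal averaging for generalized linear models (GLMs) and generalized linear mixed-effects models (GLMMs). They require the smallest approximation error to dominate $n^{1/2}$, or $kn^{1/2}$ with $k$ covariates. With $m$ clusters of size $n_*\to\infty$, it must dominate $mn_*^{1/2}$. Bias then overwhelms variance. Indeed, in their GLM setting the full model minimizes the approximation error over all coefficient vectors, so if it is a candidate it is asymptotically optimal by itself. The general cross-validation theory of Yu, Zhang, and Liang (2024) retains the $n^{1/2}$ requirement and assumes that each fitted value converges.

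Other results do not fill this gap. Rigollet (2012) treated KL aggregation of candidates that do not depend on the responses. For normal responses, Bellec and Zhang (2021) analyzed selection among Lipschitz estimators by Stein's unbiased risk estimate, with a remainder that involves their Jacobians and can grow with the dimension.

In this article we obtain an oracle inequality whose remainder involves neither the sample size, nor the design, nor the penalties. It applies to infinitely divisible families satisfying a tail condition, with linear predictors confined to a compact interval. Two obstacles have to be overcome.

The first, pointed out by ZYZL, is that Whittle's (1960) inequality is unavailable for nonlinear fits. We show that the loss of a weighted average nevertheless concentrates exponentially around its risk, uniformly in the weights. Averaging on the canonical scale is what makes this work, because the loss is then close to a difference of two convex functions of the responses. The argument builds on those of Chatterjee (2014) and van de Geer and Wainwright (2017) for a single convex fit.

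The second is that withholding data for validation changes the fits, and we assume no stability that would control this change. We therefore withhold a small fraction of the data and replace it by a simulation from the current averaged fit. The KL divergence between the laws of the completed and original data is at most a constant times the withheld fraction times the current risk. Exponential concentration turns this into a contraction, and about $\log n$ repetitions suffice. The ingredients are data thinning (Tian 2020; Oliveira, Lei, and Tibshirani 2021, 2022; Neufeld et al. 2024) and imputation as in the stochastic EM algorithm (Celeux and Diebolt 1985).

Section 2 defines the method, and Section 3 presents its optimality. Section 4 treats binary responses and the necessity of the conditions. Section 5 covers GLMMs, and Section 6 concludes. Conditions and proofs are in the Appendices.

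## 2. Model Averaging Estimation and Weight Choice

Let $y_1,\dots,y_n$, $n\ge2$, be independent with $y_i\sim P_{\theta_{0i}}$, where $P_t$ has density
$$
f(y\mid t)=\exp\{yt-b(t)+c(y)\}. \tag{1}
$$
A known dispersion is absorbed by rescaling $t$ and $b$. The vector $\theta_0$ is an arbitrary point of $\Theta^n$, where $\Theta$ is a compact interval. Write $\mu_i=b'(\theta_{0i})$ and $B(\theta)=\sum_i b(\theta_i)$.

The $s$th candidate is
$$
\widehat\theta_{(s)}(y)=\operatorname*{argmax}_{\theta\in\Theta^n}\{y^{\mathrm T}\theta-B(\theta)-p_s(\theta)\},\qquad s=1,\dots,S, \tag{2}
$$
where $p_s$ is a nonrandom convex function that may take the value $+\infty$. A GLM with design $X_{(s)}$ corresponds to $p_s=0$ on the column space of $X_{(s)}$ and $p_s=\infty$ elsewhere. Ridge, lasso, group lasso, spline, and shape-constrained fits also have this form. Whenever the unrestricted fit lies in $\Theta^n$, it agrees with (2).

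For $w$ in $\mathcal W=\{w\in[0,1]^S:\sum_s w_s=1\}$, let $\widehat\theta(w;y)=\sum_s w_s\widehat\theta_{(s)}(y)$. Put
$$
\ell_i(t)=b(t)-b(\theta_{0i})-\mu_i(t-\theta_{0i}),\qquad L(\theta)=\sum_{i=1}^n\ell_i(\theta_i).
$$
The KL loss, the risk, and the oracle risk are
$$
\mathrm{KL}(w)=L\{\widehat\theta(w;y)\},\qquad r(w)=E\,\mathrm{KL}(w),\qquad \xi_n=\min_{w\in\mathcal W}r(w).
$$
This is the loss of ZYZL without its factor 2. It is a total over the observations, not an average. The candidates, $S$, and $\theta_0$ may all change with $n$.

### 2.1. Weight Choice

Let $P_{t,a}$ denote the law with cumulant generating function $u\mapsto a\{b(t+u)-b(t)\}$. It always exists for $a\in\{0,1\}$, and it exists for all $a\in[0,1]$ if the family is infinitely divisible.

Fix $\alpha\in(0,1/2]$. Set $K=\lceil\log_2 n\rceil$ and $\alpha_k=\alpha2^{k-K-1}$ for $k=1,\dots,K$. We decompose $y=v_0+v_1+\dots+v_K$ according to shares $a_{ki}\ge0$ with $\sum_{k=0}^K a_{ki}=1$. Given the shares, the $v_{ki}$ are independent and $v_{ki}\sim P_{\theta_{0i},a_{ki}}$. There are two ways to arrange this.

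* **Thinning**, for infinitely divisible families. Take $a_{ki}=\alpha_k$ for $k\ge1$, and draw $(v_{0i},\dots,v_{Ki})$ from its conditional law given the sum $y_i$. By sufficiency, this law does not involve $\theta_{0i}$. For Poisson responses it is multinomial.
* **Hold-out**, for any family. Independently of each other and of $y$, assign each observation to one part, choosing part $k\ge1$ with probability $\alpha_k$ and part 0 otherwise. Let $a_{ki}$ indicate the assignment, and put $v_{ki}=a_{ki}y_i$.

Start from any fixed $\eta_0\in\Theta^n$. For $k=1,\dots,K$, perform the following steps.

1. With $A_{ki}=\sum_{j\ge k}a_{ji}$, draw $z_{ki}\sim P_{\eta_{k-1,i},A_{ki}}$ independently. Form the completed data $\widetilde y_k=v_0+\dots+v_{k-1}+z_k$.
2. Fit the candidates to $\widetilde y_k$, and let $w_k$ minimize over $\mathcal W$ the convex criterion
$$
\mathcal G_k(w)=\sum_{i=1}^n\big[a_{ki}\,b\{\widehat\theta_i(w;\widetilde y_k)\}-v_{ki}\,\widehat\theta_i(w;\widetilde y_k)\big]. \tag{3}
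$$
Among several minimizers, take the one of smallest norm.
3. Put $\eta_k=\widehat\theta(w_k;\widetilde y_k)$.

The output is $\widehat w_\alpha=w_K$. These weights are applied to the original fits, computed from all of $y$.

We choose $\alpha$ by the method of Lepskii (1991). For $j=1,\dots,K$, let $\theta^{[j]}=\widehat\theta(\widehat w_{2^{-j}};y)$ and $T_j=4^jS\log(2S)$. Define
$$
\widehat\jmath=\min\{j:\|\theta^{[j]}-\theta^{[l]}\|^2\le T_l\text{ for all }j<l\le K\},\qquad \widehat w=\widehat w_{2^{-\widehat\jmath}}. \tag{4}
$$
Given $\Theta$ and the candidates, $\widehat w$ has no tuning parameter. It requires $K^2$ refits of each candidate.

## 3. Asymptotic Optimality

The conditions are listed in Appendix A1. Condition C.1 formalizes compactness and convexity, C.2 is a tail condition on the family, and C.3 is infinite divisibility. The normal, Poisson, negative binomial, gamma, and inverse Gaussian families satisfy C.2 and C.3. Throughout, $c$, $C$, and $\bar\alpha$ are positive constants that depend only on the family and on $\Theta$.

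**Theorem 1.** *Suppose that Conditions C.1–C.3 hold and thinning is used. If*
$$
\xi_n/\{S\log(2S)\}\to\infty, \tag{5}
$$
*then*
$$
\frac{\mathrm{KL}(\widehat w)}{\inf_{w\in\mathcal W}\mathrm{KL}(w)}\to1 \tag{6}
$$
*in probability as $n\to\infty$.*

**Remark 1.** For fixed $S$, (5) reads $\xi_n\to\infty$. The risk $\xi_n$ includes variance as well as bias, so misspecification is allowed but not required. The candidates need not be nested, and they may have more coefficients than there are observations. The oracle average may have much smaller risk than every candidate.

Theorem 1 follows from a finite-sample inequality.

**Theorem 2.** *Suppose that Conditions C.1–C.3 hold, thinning is used, and $\alpha\le\bar\alpha$.*

*(i) With $M_\alpha=\alpha^{-1}S\log(2S/\alpha)$,*
$$
E\Big\{\mathrm{KL}(\widehat w_\alpha)-\inf_{w\in\mathcal W}\mathrm{KL}(w)\Big\}\le C\big(\alpha^{1/4}\xi_n+M_\alpha\big). \tag{7}
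$$

*(ii) If (3) is instead minimized over a nonrandom finite set $\mathcal V\subset\mathcal W$, then*
$$
E\Big\{\mathrm{KL}(\widehat w_\alpha)-\min_{w\in\mathcal V}\mathrm{KL}(w)\Big\}\le C\Big\{\alpha^{1/4}\min_{w\in\mathcal V}r(w)+\alpha^{-5/4}\log(2|\mathcal V|)\Big\}.
$$

**Remark 2.** Take $\mathcal V$ to be the vertices of $\mathcal W$. For small $\varepsilon$, part (ii) then selects among $S$ convex-penalized fits with risk at most $1+\varepsilon$ times the best risk, plus $C\varepsilon^{-5}\log(2S)$. Degrees of freedom do not enter the procedure or the bound.

The next result takes the place of Whittle's inequality. It also controls a fourth-power functional needed in Section 4. Let
$$
\bar\theta(w)=E\,\widehat\theta(w;y),\qquad Q(w;y)=\sum_{i=1}^n\{\widehat\theta_i(w;y)-\bar\theta_i(w)\}^4,\qquad q(w)=E\,Q(w;y).
$$

**Theorem 3.** *Under Conditions C.1 and C.2, for each $\varepsilon\in(0,1]$ there is a function $R_\varepsilon\ge0$ such that, for all $x\in\mathbb R^n$ and $w\in\mathcal W$,*
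$$
|L\{\widehat\theta(w;x)\}-r(w)|+|Q(w;x)-q(w)|\le\varepsilon r(w)+R_\varepsilon(x), \tag{8}
$$
*and*
$$
\log E\exp\{c\varepsilon^3R_\varepsilon(y)\}\le CS\log(2S/\varepsilon). \tag{9}
$$
*If (8) is required only on a finite set $\mathcal V\subset\mathcal W$, the right side of (9) can be replaced by $C\log(2|\mathcal V|)$.*

## 4. Binary Responses and Necessity of the Conditions

Binary and binomial responses satisfy C.2 but not C.3, so we use the hold-out scheme. Condition C.4 is the Lyapunov condition $\sup_w q(w)/r(w)\to0$.

**Theorem 4.** *Suppose that Conditions C.1 and C.2 hold and the hold-out scheme is used.*

*(i) For $\alpha\le\bar\alpha$, $E\,\mathrm{KL}(\widehat w_\alpha)\le C(\xi_n+M_\alpha)$.*

*(ii) If Condition C.4 holds, $\alpha=\alpha(n)\to0$, and $M_\alpha=o(\xi_n)$, then $E\{\mathrm{KL}(\widehat w_\alpha)-\inf_w\mathrm{KL}(w)\}=o(\xi_n)$.*

*(iii) If Condition C.4 and (5) hold, then (6) holds in probability.*

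**Remark 3.** Condition C.4 holds if each candidate has total variance $o(\xi_n)$, uniformly in $s$, because $q(w)\le C\max_s\sum_i\operatorname{var}(\widehat\theta_{(s),i})$. This is the bias-dominated regime. The condition can also hold when bias and variance are balanced; see Remark 4.

Neither (5) nor C.4 can be dropped, whatever method is used.

**Theorem 5.** *(i) Fix a family and an interval $\Theta$ as in Condition C.1, and a number $A\ge1$. Let $S\ge2$ and $S^3=o(n)$. For all large $n$ there are candidates of the form (2) with the following property. For every possibly randomized weight rule $\widetilde w$, some $\theta_0$ satisfies $\xi_n\ge AS$ and*
$$
P\Big\{\mathrm{KL}(\widetilde w)\ge(1+c/A)\inf_w\mathrm{KL}(w)\Big\}\ge c.
$$

*(ii) Consider binary responses with $\Theta=[-h,h]$, and let the candidates be the empty model and the saturated model. No weight rule satisfies (6) along all sequences $\theta_0$ with $\liminf\xi_n/n>0$.*

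Part (i) uses the standard hypercube argument for aggregation (compare Tsybakov 2003). Part (ii) reflects the classical nonidentifiability of binomial mixtures (Robbins 1956).

## 5. Extension to the Generalized Linear Mixed-Effects Models

Now let $\theta_0$ be random, and suppose that, given $\theta_0$, the $N$ responses are independent with densities (1). The $s$th candidate models the linear predictor as $X_{(s)}\beta+Z_{(s)}u$. It estimates the fixed effects $\beta$ and the random effects $u$ jointly, under a prespecified nonnegative quadratic penalty $g_s$, as in Jiang (1999) and ZYZL. Restricted to $\Theta^N$, this fit has the form (2) with
$$
p_s(\theta)=\min\{g_s(\beta,u):X_{(s)}\beta+Z_{(s)}u=\theta\}.
$$
Different values of the variance components can be entered as different candidates.

The conditional KL loss is $\mathrm{cKL}(w)=L\{\widehat\theta(w;y)\}$. Define $r$, $q$, and $\xi_N$ conditionally on $\theta_0$.

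**Corollary 1.** *Suppose that Conditions C.1 and C.2 hold, with $\theta_0\in\Theta^N$ almost surely, and that $S\log(2S)/\xi_N\to0$ in probability. Suppose also that either C.3 holds and thinning is used, or C.4 holds in probability and hold-out is used. Then $\mathrm{cKL}(\widehat w)/\inf_w\mathrm{cKL}(w)\to1$ in probability.*

**Remark 4.** Under C.3, the clusters may have bounded or unequal sizes, the effects may be crossed, and the law of $\theta_0$ on $\Theta^N$ is arbitrary.

For binary data, consider $m$ clusters of size $n_*$. Suppose that each fitted value is a uniformly Lipschitz function of its cluster mean and the overall mean, as holds for the pooled and unpooled intercept models. Its fourth central moment is then $O(n_*^{-2})$, so $q(w)=O(m/n_*)$. Thus, when $\xi_N$ has the order $m$ of the estimation variance, C.4 holds as soon as $n_*\to\infty$.

## 6. Concluding Remarks

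For the infinitely divisible families considered here and a fixed number of bounded convex-penalized fits, divergence of the oracle risk suffices for asymptotically optimal averaging. No fixed lower bound on that risk suffices. Binary responses need a further restriction, and C.4 is a sufficient one.

Our results assume a compact $\Theta$, known dispersion, and nonrandom penalties. They therefore do not cover unbounded random effects or variance components estimated within a candidate. We do not claim that the exponents of $\alpha$ are optimal, that the logarithm in (5) is necessary, or that C.4 is necessary for each particular design. The numerical performance of the method remains to be studied.

## Appendices

### A1. Assumptions

**Condition C.1.** The family (1) is nondegenerate, and $\Theta$ is a fixed compact interval of positive length in the interior of its natural parameter space. The vector $\theta_0$ belongs to $\Theta^n$. Each $p_s:\Theta^n\to(-\infty,\infty]$ is nonrandom, convex, lower semicontinuous, and finite somewhere.

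**Condition C.2.** There is $\kappa\ge1$ such that, for every $t\in\Theta$, a variable $Y\sim P_t$ has a median $a$ with
$$
P(Y>x+\kappa)\le\tfrac12P(Y>x)\ \ (x\ge a),\qquad P(Y<x-\kappa)\le\tfrac12P(Y<x)\ \ (x\le a).
$$

**Condition C.3.** The laws $P_t$ are infinitely divisible.

**Condition C.4.** $\sup_{w\in\mathcal W}q(w)/r(w)\to0$.

Condition C.2 is immediate for bounded responses. For the normal family it follows from the monotone hazard rate. For the Poisson, negative binomial, gamma, and inverse Gaussian families, $f(x+1\mid t)/f(x\mid t)$ is bounded by a constant below one for $x\ge x_0$, uniformly on $\Theta$. This handles the right tail beyond $x_0$. For $x\le x_0$, $P(Y>x)$ is bounded below, so a large $\kappa$ suffices. The left condition holds because these variables are nonnegative with bounded medians.

Under C.1, $0<c_0\le b''\le C_0$ on $\Theta$. Hence the $\ell_i$ are uniformly bounded, and
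$$
\tfrac{c_0}{2}\|\theta-\theta_0\|^2\le L(\theta)\le\tfrac{C_0}{2}\|\theta-\theta_0\|^2,\qquad\|\nabla L(\theta)\|^2\le2C_0L(\theta). \tag{A.1}
$$
In particular, $L^{1/2}$ is Lipschitz. If $\theta^\circ$ minimizes $L$ over a convex set containing $\theta$, then
$$
\tfrac{c_0}{2}\|\theta-\theta^\circ\|^2\le L(\theta)-L(\theta^\circ). \tag{A.2}
$$
We repeatedly use the Donsker–Varadhan inequality: if the KL divergence of $P$ from $P^\circ$ is at most $D$, then
$$
E_PF\le D+\log E_{P^\circ}e^F. \tag{A.3}
$$
Let $w^*$ denote a minimizer of $r$.

### A2. Proof of Theorem 3

The following lemma is of a known type (Bobkov and Götze 1999; Adamczak and Strzelecki 2015). We prove the form we need.

**Lemma 1.** *Under C.2, let $u:\mathbb R^n\to\mathbb R$ be continuously differentiable and either convex or concave. If $|\partial_iu|\le\lambda_0=(8e\kappa)^{-1}$ for all $i$, then*
$$
E\exp\{u(y)-Eu(y)\}\le E\exp\{C\|\nabla u(y)\|^2\}.
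$$

*Proof.* Write $\operatorname{Ent}F=E(F\log F)-EF\log EF$. We first show that
$$
\operatorname{Ent}e^u\le C_1E(\|\nabla u\|^2e^u). \tag{A.4}
$$
By subadditivity of entropy, it suffices to treat one variable $Y$, with median $a$. By homogeneity, assume $u(a)=0$. Condition C.2 gives $Ee^{2\lambda_0|Y-a|}\le C$, so the expectations below are finite.

Let $I(Y)$ be the set of points between $a$ and $Y$ within distance $\kappa$ of $Y$. For $x\ge a$ we have $P(Y>x)\le2P(x<Y\le x+\kappa)$, and similarly on the left. By Fubini's theorem, every continuously differentiable $\psi\ge0$ with $\psi(a)=0$ therefore satisfies
$$
E\psi(Y)\le2\kappa\,E\sup_{x\in I(Y)}|\psi'(x)|. \tag{A.5}
$$

Put $h=\max\{|u'(a)|,|u'(Y)|\}$. Since $u'$ is monotone, on $I(Y)$ we have $|u'|\le h$ and $|u-u(Y)|\le\kappa h\le1$. Let $V=E(u^2e^u)$ and $W=E(h^2e^u)$. Applying (A.5) to $\psi=u^2e^u$ yields
$$
V\le2e\kappa\{2(VW)^{1/2}+4\kappa W+2\lambda_0V\}.
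$$
As $4e\kappa\lambda_0=1/2$, it follows that $V\le CW$. Applying (A.5) to $\psi=ue^u-e^u+1$ gives
$$
\operatorname{Ent}e^u\le E\psi\le2e\kappa\{(VW)^{1/2}+\kappa W\}\le CW.
$$

On one of $[a,a+\kappa]$ and $[a-\kappa,a]$ we have $|u'|\ge|u'(a)|$, and each interval has probability at least $1/4$. Hence $u'(a)^2\le4eE(u'^2e^u)$. Since $Ee^u\le C$, we obtain $W\le CE(u'^2e^u)$, which proves (A.4).

Next use $E(Ge^u)\le\operatorname{Ent}e^u+Ee^u\log Ee^G$ with $G=2C_1\|\nabla u\|^2$. Together with (A.4), it gives $\operatorname{Ent}e^u\le Ee^u\log Ee^G$. Applying this to $\lambda u$, $0<\lambda\le1$, we find
$$
\frac{d}{d\lambda}\frac{\log Ee^{\lambda u}}{\lambda}\le\lambda^{-2}\log Ee^{\lambda^2G}\le\log Ee^G.
$$
Integration over $(0,1]$ completes the proof. ∎

Fix $\iota\in\{0,1\}$ and define
$$
H_w(\theta)=L(\theta)+\iota\sum_i\{\theta_i-\bar\theta_i(w)\}^4,\qquad Z(w)=H_w\{\widehat\theta(w;y)\},\qquad\rho(w)=EZ(w).
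$$
By (A.1) and compactness, $H_w$ is convex, $\|\nabla H_w\|^2\le CH_w$, and $r\le\rho\le Cr$. Also, $Z(w)$ is convex in $w$.

*Step 1: a fixed weight vector.* Fix $w$, discard the candidates with zero weight, and suppress $w$ in $H$, $Z$, and $\rho$. For $t\ge0$, let
$$
\Psi_t(y)=\max_{\theta^1,\dots,\theta^S\in\Theta^n}\Big[\sum_sw_s\{y^{\mathrm T}(\theta^s-\theta_0)-B(\theta^s)-p_s(\theta^s)\}-tH\Big(\sum_sw_s\theta^s\Big)\Big].
$$
The maximizer is unique. Let $\vartheta_t$ be its weighted average, so that $\vartheta_0=\widehat\theta(w;y)$. As a maximum of affine functions with a unique maximizer, $\Psi_t$ is convex and continuously differentiable, with gradient $\vartheta_t-\theta_0$.

Put $\Delta=(\Psi_0-\Psi_t)/t$. Comparing the two maximizers gives $H(\vartheta_t)\le\Delta\le Z$. Thus $\|\nabla\Psi_0\|^2$ and $\|\nabla\Psi_t\|^2$ are at most $2Z/c_0$. All partial derivatives are bounded by the length of $\Theta$.

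By strong concavity and Jensen's inequality, the first sum in the definition of $\Psi_t$ is at most $\Psi_0-\frac{c_0}{2}\|\sum_sw_s\theta^s-\vartheta_0\|^2$. Bounding $H$ below by its tangent at $\vartheta_0$, we get
$$
\Psi_t\le\Psi_0-tZ+\frac{t^2}{2c_0}\|\nabla H(\vartheta_0)\|^2.
$$
Consequently,
$$
(1-C_2t)Z\le\Delta\le Z. \tag{A.6}
$$

Take $t\le\min\{1/2,1/(2C_2)\}$, $\gamma=ct^3$ with $c$ small, and $\gamma'=(1-C_2t)\gamma$. Lemma 1 applies to $\pm2\gamma\Psi_0/t$ and $\pm2\gamma\Psi_t/t$. With $\Gamma=\log Ee^{\gamma'Z}$, the Cauchy–Schwarz and Jensen inequalities give
$$
\log Ee^{\pm\gamma(\Delta-E\Delta)}\le\log Ee^{C\gamma^2Z/t^2}\le\log Ee^{t\gamma'Z}\le t\Gamma.
$$
By (A.6), the plus sign yields $\Gamma\le\gamma\rho+t\Gamma$, so $\Gamma\le\gamma'(1+Ct)\rho$. The minus sign then yields $\log Ee^{-\gamma Z}\le-\gamma(1-Ct)\rho$. By Jensen's inequality, the latter also holds with $\gamma'$ in place of $\gamma$. Choosing $t$ proportional to $\varepsilon$, we conclude that
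$$
E\exp\big[c\varepsilon^3\{|Z(w)-\rho(w)|-\varepsilon\rho(w)\}\big]\le2. \tag{A.7}
$$

*Step 2: uniformity.* Equip $\mathbb R^S$ with the Hilbert norm
$$
\|x\|_*^2=\|x\|^2+E\Big\|\sum_sx_s\{\widehat\theta_{(s)}(y)-\theta_0\}\Big\|^2.
$$
On $\mathcal W$, we have $\rho(w)\ge c(\|w\|_*^2-1)$. Moreover, $\rho^{1/2}$ is $C$-Lipschitz for this norm. This follows from Minkowski's inequality, since $\{L(\theta)+\iota\sum_i(\theta_i-\theta_i')^4\}^{1/2}$ is Lipschitz in $(\theta,\theta')\in\Theta^{2n}$.

In orthonormal coordinates, tile $\mathbb R^S$ by closed cubes of side $S^{-1/2}$. Call their nonempty intersections with $\mathcal W$ cells. Each cell $\mathcal P$ has diameter at most one, so
$$
|\rho(w')-\rho(w)|\le\varepsilon\rho(w)+C/\varepsilon,\qquad w,w'\in\mathcal P. \tag{A.8}
$$
A cell is defined by at most $3S$ inequalities within a hyperplane, and so has at most $2^{3S}$ vertices.

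By John's ellipsoid theorem, $x+\mathcal E\subset\mathcal P\subset x+S\mathcal E$ for a point $x$ and a centered ellipsoid $\mathcal E$ of the same dimension as $\mathcal P$. A maximal $\varepsilon$-separated subset of $\mathcal P$, in the norm defined by $\mathcal E$, has at most $(1+2S/\varepsilon)^S$ points. For every $w\in\mathcal P$, it contains a point
$$
w'\in(1-\varepsilon)w+\varepsilon x+\varepsilon\mathcal E\subset(1-\varepsilon)w+\varepsilon\mathcal P. \tag{A.9}
$$
Let $\mathcal N$ collect these subsets and the vertices, over all cells. Indexing the cubes by $j\in\mathbb Z^S$, we have
$$
\sum_{w\in\mathcal N}e^{-c\varepsilon^4\rho(w)}\le(CS/\varepsilon)^S\sum_{j\in\mathbb Z^S}e^{-c'\varepsilon^4\|j\|^2/S}\le(2S/\varepsilon)^{CS}.
$$
Therefore, by (A.7), the variable $U=\max_{w\in\mathcal N}\{|Z(w)-\rho(w)|-2\varepsilon\rho(w)\}_+$ satisfies
$$
\log Ee^{c\varepsilon^3U}\le CS\log(2S/\varepsilon).
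$$

Take any $w\in\mathcal P$ and put $\omega=U+5\varepsilon\rho(w)+C/\varepsilon$. By (A.8), $|Z(w')-\rho(w)|\le\omega$ for all $w'\in\mathcal N\cap\mathcal P$. Convexity gives $\max_{\mathcal P}Z\le\rho(w)+\omega$. With $w'$ as in (A.9), it also gives
$$
Z(w)\ge(1-\varepsilon)Z(w)\ge Z(w')-\varepsilon\max_{\mathcal P}Z.
$$
Hence, for every data vector and every $w$,
$$
|Z(w)-\rho(w)|\le11\varepsilon\rho(w)+2U+C/\varepsilon.
$$
Combining the cases $\iota=0,1$ by the Cauchy–Schwarz inequality, and rescaling $\varepsilon$, proves (8) and (9). For finite $\mathcal V$, replace Step 2 by summing (A.7) over $\mathcal V$. ∎

### A3. Proof of Theorem 2

We begin with a change of measure that is valid for both schemes. Let $\beta_k=\sum_{j\ge k}\alpha_j\in[\alpha/2,\alpha]$, and define
$$
d_0=L(\eta_0)\le Cn,\qquad d_k=\beta_k^{-1}E\sum_iA_{ki}\ell_i(\eta_{ki}).
$$
Under thinning, $d_k=EL(\eta_k)$.

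Consider an ideal experiment that agrees with the algorithm before step $k$, but draws $z_{ki}$ from $P_{\theta_{0i},A_{ki}}$. In this experiment, $\widetilde y_k$ has the law of $y$ and is independent of the shares.

The divergence of $P_{t,a}$ from $P_{\theta_{0i},a}$ is at most $aC_0(t-\theta_{0i})^2/2\le\kappa_0a\ell_i(t)$, where $\kappa_0=C_0/c_0$. Also, $A_{ki}$ is nonincreasing in $k$. By the chain rule, the divergence of the actual experiment from the ideal one is at most
$$
\kappa_0E\sum_iA_{ki}\ell_i(\eta_{k-1,i})\le D_k:=\kappa_0\alpha d_{k-1}. \tag{A.10}
$$
This step allows $\eta_{k-1}$ to depend on the retained data. By (A.3) and (9),
$$
ER_\varepsilon(\widetilde y_k)\le C\varepsilon^{-3}\{\alpha d_{k-1}+S\log(2S/\varepsilon)\}. \tag{A.11}
$$

*Part (i).* Choose $\varepsilon=C_3\alpha^{1/4}$, with $C_3$ so large that (A.11) gives
$$
ER_\varepsilon(\widetilde y_k)\le\varepsilon d_{k-1}+CM_\alpha. \tag{A.12}
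$$
Take $\bar\alpha$ small enough that $\varepsilon\le1/8$.

Under thinning, $\zeta=v_k/\alpha_k-\mu$ is independent of $\widetilde y_k$. It has mean zero and covariance at most $(C_0/\alpha_k)I$. Let $\theta^\circ$ minimize $L$ over the convex hull of the fits to $\widetilde y_k$, and let $\Pi$ project onto the span of their differences. The definition of $w_k$ gives
$$
L(\eta_k)-L(\theta^\circ)\le\zeta^{\mathrm T}(\eta_k-\theta^\circ)\le\|\Pi\zeta\|\,\|\eta_k-\theta^\circ\|. \tag{A.13}
$$
By (A.2), the left side is at most $2\|\Pi\zeta\|^2/c_0$, whose mean is at most $CS/\alpha_k$. Applying (8) at $w^*$ and using (A.12), we obtain
$$
d_k\le(1+C\varepsilon)\xi_n+2\varepsilon d_{k-1}+C2^{K-k}M_\alpha. \tag{A.14}
$$
Since $2\varepsilon\le1/4$, iteration yields
$$
d_k\le(1+C\varepsilon)\xi_n+C2^{K-k}M_\alpha+4^{-k}d_0.
$$
As $4^K\ge n^2$, both $d_{K-1}$ and $d_K$ are at most $(1+C\varepsilon)\xi_n+CM_\alpha$.

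Now (8), applied to $\widetilde y_K$, gives
$$
(1-\varepsilon)Er(\widehat w_\alpha)\le d_K+ER_\varepsilon(\widetilde y_K)\le(1+C\varepsilon)\xi_n+CM_\alpha.
$$
Applied to $y$, it gives
$$
\mathrm{KL}(\widehat w_\alpha)-\inf_w\mathrm{KL}(w)\le(1+\varepsilon)r(\widehat w_\alpha)-(1-\varepsilon)\xi_n+2R_\varepsilon(y). \tag{A.15}
$$
Taking expectations and using (9) proves (7).

*Part (ii).* Let $\theta^\circ$ now minimize $L$ over the finitely many averaged fits to $\widetilde y_k$. The first inequality in (A.13) still holds. Take $\lambda=c\varepsilon\alpha_k$ with $c$ small. Since $b''$ is bounded on a neighborhood of $\Theta$, each of these fits $\theta$ satisfies, conditionally on $\widetilde y_k$,
$$
\log Ee^{\lambda\zeta^{\mathrm T}(\theta-\theta^\circ)}\le C\lambda^2\|\theta-\theta^\circ\|^2/\alpha_k\le\lambda\varepsilon\{L(\theta)+L(\theta^\circ)\}.
$$
Bounding the maximum of the exponentials by their sum gives
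$$
(1-\varepsilon)EL(\eta_k)\le(1+\varepsilon)EL(\theta^\circ)+\lambda^{-1}\log|\mathcal V|.
$$
With the finite version of Theorem 3, (A.12) and (A.14) hold after replacing $\xi_n$ by $\min_{\mathcal V}r$ and $M_\alpha$ by $\alpha^{-5/4}\log(2|\mathcal V|)$. The rest of the proof is unchanged. ∎

### A4. Proof of Theorem 4(i) and (ii)

For an index set $J$, write $L_J(\theta)=\sum_{i\in J}\ell_i(\theta_i)$. Let $J_k=\{i:A_{ki}=1\}$, so that $d_k=EL_{J_k}(\eta_k)/\beta_k$. The next lemma uses an average stability argument, as in Gonen and Shalev-Shwartz (2018).

**Lemma 2.** *Under the hold-out scheme,*
$$
d_k\le\beta_k^{-1}EL_{J_k}\{\widehat\theta(w^*;\widetilde y_k)\}+CS/\alpha_k.
$$

*Proof.* Condition on $J=J_k$ and on everything used to form $\widetilde y_k$. The set $I=\{i:a_{ki}=1\}$ then contains each $i\in J$ independently with probability $p=\alpha_k/\beta_k$. The responses in $J$ retain their laws and are independent of $I$.

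Put $f_i(t)=b(t)-y_it$, $\bar f_i=Ef_i$, and $G_i=\sup_\Theta|f_i'|$, so that $EG_i^2\le C$. Write $\eta=\eta_k$. Let $\eta^{-i}$ be the result of minimizing the same criterion with $I\setminus\{i\}$ in place of $I$, keeping the candidate fits fixed. Then $\eta^{-i}$ is independent of $(a_{ki},y_i)$, and it equals $\eta$ if $i\notin I$.

Let $h_i$, $i\in I$, be the diagonal entries of the projection onto the span of the candidate fits restricted to $I$. Then $\sum_{i\in I}h_i\le S$. For $i\in I$ and $x=\eta^{-i}-\eta$, strong convexity and the optimality of both points give
$$
\tfrac{c_0}{2}\sum_{j\in I}x_j^2\le f_i(\eta_i^{-i})-f_i(\eta_i)\le G_i|x_i|.
$$
Since $x_i^2\le h_i\sum_{j\in I}x_j^2$, we get $|x_i|\le2h_iG_i/c_0$. As $h_i$ is independent of $G_i$,
$$
\begin{aligned}
pE\sum_{i\in J}\bar f_i(\eta_i)&\le pE\sum_{i\in J}\bar f_i(\eta_i^{-i})+CS=E\sum_{i\in I}f_i(\eta_i^{-i})+CS\\
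&\le E\sum_{i\in I}f_i(\eta_i)+CS\le p\sum_{i\in J}\bar f_i\{\widehat\theta_i(w^*;\widetilde y_k)\}+CS.
\end{aligned}
$$
The functions $\bar f_i$ and $\ell_i$ differ by constants. Divide by $p\beta_k=\alpha_k$ and take expectations. ∎

**Lemma 3.** *Let $\mathcal C\subset\Theta^{2n}$ be the convex hull of $S$ random points. Suppose that, under $P^\circ$, the set $J$ is independent of these points and contains each index independently with probability $\beta\in(0,1]$. Let $P$ have divergence at most $D$ from $P^\circ$. For any random $(\theta,\theta')\in\mathcal C$ and constants $|\lambda|,|\lambda'|\le\Lambda$, put $g_i=\lambda\ell_i(\theta_i)+\lambda'\ell_i(\theta_i')$. Then*
$$
E_P\sum_{i\in J}g_i\le\beta E_P\sum_{i=1}^n(e^{g_i}-1)+D+C_\Lambda\big[\beta^2E_P\{L(\theta)+L(\theta')\}+S\log(2S/\beta)\big],
$$
*where $C_\Lambda$ may also depend on $\Lambda$.*

*Proof.* For $x=(\theta,\theta')$, put
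$$
V(x)=L(\theta)+L(\theta'),\qquad F(x)=\sum_{i\in J}g_i-\beta\sum_i(e^{g_i}-1).
$$
For fixed $x$, we have $E_{P^\circ}e^{F(x)}\le1$.

Let $\mathcal N$ be a maximal $\beta$-separated subset of $\mathcal C$. At most $(1+4j/\beta^2)^S$ of its points lie within $j/\beta$ of $(\theta_0,\theta_0)$. By (A.1),
$$
\sum_{x\in\mathcal N}e^{-\beta^2V(x)}\le\sum_{j\ge1}(1+4j/\beta^2)^Se^{-c(j-1)^2}\le(CS/\beta^2)^S.
$$
Thus (A.3) gives $E_P\max_{\mathcal N}(F-\beta^2V)\le D+CS\log(2S/\beta)$.

If $\|x-x'\|\le\beta$, then (A.1) gives $V(x')\le2V(x)+C$ and
$$
|F(x)-F(x')|\le C_\Lambda\beta\{V(x)^{1/2}+\beta\}\le C_\Lambda\{\beta^2V(x)+1\}.
$$
Approximating the random point by a member of $\mathcal N$ proves the lemma. ∎

By (A.10), Lemma 3 applies to $J_k$ and the fits to $\widetilde y_k$, with $\beta=\beta_k$ and $D=D_k$. Whenever $\lambda'=0$, we take $\theta'=\theta_0$.

*Part (i).* Apply Lemma 3 with $\theta=\widehat\theta(w^*;\widetilde y_k)$, $\lambda=16\kappa_0$, and $\lambda'=0$. Since $e^{g_i}-1\le C\ell_i(\theta_i)$ and $D_k/(\lambda\beta_k)\le d_{k-1}/8$,
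$$
\beta_k^{-1}EL_{J_k}(\theta)\le CEL(\theta)+d_{k-1}/8+CM_\alpha.
$$
By (8) and (A.11) with $\varepsilon=1$, we have $EL(\theta)\le2\xi_n+C\alpha d_{k-1}+CM_\alpha$. For small $\bar\alpha$, Lemma 2 therefore gives
$$
d_k\le C\xi_n+d_{k-1}/4+C2^{K-k}M_\alpha.
$$
Iterating as before, both $d_{K-1}$ and $d_K$ are at most $C(\xi_n+M_\alpha)$.

Next apply Lemma 3 at $k=K$ with $\theta=\eta_K$, $\lambda=-1$, and $\lambda'=0$. Now $e^{g_i}-1\le-c\ell_i(\theta_i)$. For small $\bar\alpha$, the term $C\beta_K^2EL(\eta_K)$ can be absorbed, and
$$
EL(\eta_K)\le C(d_K+d_{K-1}+M_\alpha).
$$
Using (8) and (A.11) with $\varepsilon=1/2$, we obtain
$$
Er(\widehat w_\alpha)\le C(\xi_n+M_\alpha). \tag{A.16}
$$
Applying (8) and (9) to $y$ proves part (i).

*Part (ii).* Write $J=J_K$, $\beta=\beta_K$, and $\widetilde y=\widetilde y_K$. Let $w$ stand for either $w^*$ or $\widehat w_\alpha$, and put $\theta=\widehat\theta(w;\widetilde y)$ and $\theta'=\bar\theta(w)$.

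The proof of part (i) gives $Er(w)\le C\xi_n$ and $D_K\le C\beta\xi_n$ for large $n$. Jensen's inequality gives $L(\theta')\le r(w)$. For each fixed $\varepsilon$, (A.11) gives $ER_\varepsilon(\widetilde y)=o(\xi_n)$. Hence (8) and Condition C.4 imply
$$
EL(\theta)=Er(w)+o(\xi_n),\qquad EQ(w;\widetilde y)=o(\xi_n). \tag{A.17}
$$

Let $\delta_i=\ell_i(\theta_i)-\ell_i(\theta_i')$. Since
$$
|\delta_i|\le C|\theta_i-\theta_i'|\,(|\theta_i-\theta_i'|+|\theta_i'-\theta_{0i}|),
$$
the Cauchy–Schwarz inequality gives
$$
E\sum_i\delta_i^2\le CEQ(w;\widetilde y)+C\{EQ(w;\widetilde y)\,Er(w)\}^{1/2}=o(\xi_n).
$$
Apply Lemma 3 with $g_i=\pm\Lambda\delta_i$ for fixed $\Lambda$, using $e^{g_i}-1\le g_i+C_\Lambda\delta_i^2$. This yields
$$
\Big|\beta^{-1}E\sum_{i\in J}\delta_i-E\sum_i\delta_i\Big|\le C\xi_n/\Lambda+o(\xi_n). \tag{A.18}
$$

The point $\theta'$ belongs to a nonrandom convex hull. Lemma 3 therefore applies to it under the actual law, with $D=0$. Taking $g_i=\pm\lambda\ell_i(\theta_i')$ for fixed $\lambda\in(0,1]$, we obtain
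$$
|\beta^{-1}EL_J(\theta')-EL(\theta')|\le C\lambda\xi_n+o(\xi_n). \tag{A.19}
$$
Let $n\to\infty$, and then let $\Lambda\to\infty$ and $\lambda\to0$. By (A.17)–(A.19),
$$
\beta^{-1}EL_J(\theta)=Er(w)+o(\xi_n)
$$
for both choices of $w$. Lemma 2 now gives $Er(\widehat w_\alpha)\le\xi_n+o(\xi_n)$. Inequality (A.15) holds for any weight rule and every $\varepsilon$. Taking expectations there, and letting $n\to\infty$ and then $\varepsilon\to0$, proves part (ii). ∎

### A5. Proof of Theorem 1, Theorem 4(iii), and Corollary 1

In either setting, we have established two facts:

(a) $E\,\mathrm{KL}(\widehat w_\alpha)\le C(\xi_n+M_\alpha)$ for $\alpha\le\bar\alpha$;

(b) $E\{\mathrm{KL}(\widehat w_\alpha)-\inf_w\mathrm{KL}(w)\}=o(\xi_n)$ whenever $\alpha\to0$ and $M_\alpha=o(\xi_n)$.

Let $\theta^\circ$ minimize $L$ over the convex hull of the full-data fits. Theorem 3 and (5) imply that $L(\theta^\circ)/\xi_n\to1$ in probability.

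Fix $A>1$, and let $j_n$ be the smallest $j\ge1$ with $T_j\ge\xi_n/A$. By (5), $j_n\to\infty$. Since $\xi_n\le Cn$, we have $j_n\le K$ and $T_{j_n}\le4\xi_n/A$ for large $n$. Also,
$$
M_{2^{-l}}\le(l+1)2^{-l}T_l.
$$

Only a bounded number of indices $l\ge j_n$ satisfy $T_l\le A\xi_n$. For these, (b) and (A.2) give $E\|\theta^{[l]}-\theta^\circ\|^2=o(T_l)$. For the other indices, (a), (A.2), and Markov's inequality give
$$
\sum_{l\le K:\,T_l>A\xi_n}P(\|\theta^{[l]}-\theta^\circ\|^2>T_l/4)\le C/A+o(1).
$$
Thus, with probability at least $1-C/A-o(1)$, we have $\|\theta^{[l]}-\theta^\circ\|^2\le T_l/4$ for all $j_n\le l\le K$. On this event, $\widehat\jmath\le j_n$, and (4) gives
$$
\|\theta^{[\widehat\jmath]}-\theta^\circ\|\le\tfrac32T_{j_n}^{1/2}\le3(\xi_n/A)^{1/2}.
$$
Since $L^{1/2}$ is Lipschitz and $A$ is arbitrary, (6) follows.

For Corollary 1, every subsequence has a further subsequence along which the assumed convergences hold almost surely. Along it, apply the relevant theorem conditionally on $\theta_0$, and use dominated convergence. ∎

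### A6. Proof of Theorem 5

*Part (i).* Write $\Theta=[t-h,t+h]$. Take $d=\lfloor S/2\rfloor$ disjoint blocks, each of $m=\lceil d^2/h^2\rceil$ coordinates. The candidates are the $2d$ constant vectors equal to $t\pm h$ on one block and to $t$ elsewhere, with one repeated if $S$ is odd. They have the form (2), with $p_s$ finite at a single point.

For $\sigma\in\{-1,1\}^d$, let $\theta_0$ equal $t+\sigma_jm^{-1/2}$ on block $j$, $t+h$ on $n_0$ further coordinates, and $t$ elsewhere. Choose the least $n_0$ for which these further coordinates contribute a loss of at least $AS$. Then $dm+n_0\le n$ for large $n$. Since $dm^{-1/2}\le h$, some average matches $\theta_0$ on all blocks. Thus
$$
\inf_w\mathrm{KL}(w)=\xi_n\in[AS,AS+C].
$$

Changing one $\sigma_j$ changes the law of $y$ by a KL divergence of at most $2C_0$. By the Bretagnolle–Huber inequality, under a uniform $\sigma$, every estimator of $\sigma_j$ errs with probability at least $e^{-2C_0}/4$. The number of errors is at most $d$, so for some $\sigma$ it is at least $cd$ with probability at least $c$.

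Estimate $\sigma_j$ by the sign of the averaged fit minus $t$ on block $j$. Each error adds at least $c_0/2$ to the loss, which proves the claim.

*Part (ii).* The candidates are $0$ and $\{h(2y_i-1)\}_i$. Let $w$ be the weight of the second. Fix $a\in\{h/2,h\}$, and let $\theta_{0i}=\pm a$ with arbitrary signs. Put $\tau=\tanh(a/2)$. Here $b(t)=t/2+\log\{2\cosh(t/2)\}$ and $E\{(\mu_i-1/2)(2y_i-1)\}=\tau^2/2$. Uniformly in $w$ and in the signs,
$$
n^{-1}\mathrm{KL}(w)\to\log\cosh(wh/2)-wh\tau^2/2+C(a)
$$
in mean, where $C(a)$ does not depend on $w$.

The limit is strictly convex. It is positive, because a positive proportion of the $2y_i-1$ have sign opposite to $\theta_{0i}$. Hence $\liminf\xi_n/n>0$. The minimizer $w_a\in(0,1)$ solves $\tanh(w_ah/2)=\tau^2$, and it differs for the two values of $a$.

A rule satisfying (6) along all these sequences would converge in probability to $w_a$, uniformly over the signs. When the signs are independent and uniform, however, $y$ consists of independent fair coin tosses for both values of $a$. This is a contradiction. ∎
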